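# Optimal Bounds for Proximal Gradient Algorithms with Random Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the best accuracy that any algorithm can guarantee on a convex composite problem when gradients and proximal operators are computed with zero-mean errors. The answer covers every schedule of error levels. For persistent gradient errors of size $\sigma$ and a persistent proximal tolerance $\varepsilon$, the minimax error after $k$ iterations has order
$$\frac{LR^2}{k^2}+\frac{\sigma R}{\sqrt k}+\Big(\frac{LR^2\varepsilon^2}{k^2}\Big)^{1/3},$$
where $L$ is the smoothness constant and $R$ the initial distance to a solution. Proximal errors therefore average out faster than gradient errors, although the earlier accelerated bound for this model grows with $k$. The error is measured by the Moreau envelope, and the same rate holds for objective values when the nonsmooth term is Lipschitz. For general nonsmooth terms, objective values have an unavoidable floor of order $\varepsilon$, which is reached at the accelerated rate. Long proximal steps are essential: no algorithm with steps of at most $1/L$ improves on $k^{-1/2}$.

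## 1. Introduction

Sparse regression, constrained control and many imaging tasks lead to the composite problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x):=g(x)+h(x),\tag{1.1}$$
where $g$ is smooth and convex, and $h$ is convex and may take the value $+\infty$. Proximal gradient algorithms solve (1.1) using gradients of $g$ and the operator
$$\operatorname{prox}_{sh}(v):=\arg\min_x\ h(x)+\frac1{2s}\|x-v\|^2.\tag{1.2}$$
On reduced-precision hardware, or when an inner solver is stopped early, these quantities are inexact.

Hamadouche, Wu, Wallace and Mota [11] proposed to model both errors as zero-mean random vectors and to analyse them with martingale inequalities. Their bounds single out the proximal error as the obstacle. If it persists at level $\varepsilon$, their bound for the basic algorithm levels off at order $\varepsilon$, and their bound for the accelerated algorithm grows like $k\varepsilon$. They left open how to reconcile acceleration with such errors. We show that the growth can be avoided entirely, and we find the price that every algorithm must pay.

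### 1.1 Problem statement

At iteration $i=1,\dots,k$, an algorithm makes two calls. It chooses a point $y$ and receives an inexact gradient. It then chooses a point $v$ and a step $s>0$ and receives an inexact proximal point. The answers are
$$\nabla g(y)+e^i\qquad\text{and}\qquad \operatorname{prox}_{sh}(v)+r^i.\tag{1.3}$$
The gradient error $e^i$ and the *residual* $r^i$ have conditional mean zero, and their sizes obey a given schedule. We ask for the smallest worst-case error after $k$ iterations, over all algorithms, as a function of that schedule.

### 1.2 Our approach

A residual of size $\rho$ has two effects. It perturbs the subgradient of $h$ implied by the answer by $\rho/s$, which costs about $R\rho/(s\sqrt k)$ after averaging. It also displaces the point, which costs about $L\rho^2/k$ through the curvature of $g$. A tolerance $\varepsilon$ in (1.2) allows $\rho^2=2s\varepsilon$, so the total is about
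$$R\sqrt{\frac{\varepsilon}{sk}}+\frac{Ls\varepsilon}{k}.$$
The customary step $s=1/L$ gives $k^{-1/2}$. A step of order $k^{1/3}$ gives $k^{-2/3}$.

For the upper bound, we make this calculation rigorous using an accelerated scheme with long steps. For the lower bound, we construct many chains of hidden directions. The proximal signal that points along each chain saturates as $s$ grows, so small zero-mean residuals can conceal it at every step size.

### 1.3 Applications

Stochastically rounding the proximal output to a grid of spacing $\Delta$ produces a zero-mean residual of norm at most $\rho=\Delta\sqrt d$. Our results give the rate $O(LR^2/k^2)$ when $\rho\lesssim Rk^{-1/2}$. With steps of at most $1/L$, the same worst-case guarantee requires $\rho\lesssim Rk^{-3/2}$. The number of fractional bits in the proximal output can thus grow like $\frac12\log_2k$ instead of $\frac32\log_2k$.

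Our upper bound also applies to biased inner solvers, once their bias is removed by random termination (Remark 1).

### 1.4 Contributions

- We show that zero-mean proximal errors need not accumulate under acceleration, in expectation and with high probability, with no boundedness assumption on the iterates (Theorem 1).
- We determine the minimax error for every schedule of gradient and proximal error levels (Theorems 2 and 3). The lower bound holds for all randomized algorithms with unrestricted queries.
- We obtain necessary and sufficient conditions for convergence and, for power-law schedules, for the rate $O(1/k^2)$ (Corollary 2).
- We show that the floor of order $\varepsilon$ in objective values is unavoidable for general $h$ and disappears for Lipschitz $h$ (Theorem 4).

### 1.5 Organization

Section 2 discusses earlier work. Section 3 states the models and results, Section 4 proves them, and Section 5 concludes. The appendix records the standard facts we use.

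## 2. Related Work

### 2.1 Accelerated proximal gradient

Acceleration is due to Nesterov [16]. FISTA [7] extends it to (1.1) with proximal steps of size $1/L$. The scheme of Auslender and Teboulle [5], in the composite form given by Tseng [20], has the same rate but uses steps that grow with the iteration count. This is the scheme we use. Our results show that the two forms behave very differently under random proximal errors.

### 2.2 Stochastic proximal gradient

With exact proximal operators and noisy gradients, the optimal rate is $LR^2/k^2+\sigma R/\sqrt k$ [10, 12, 15]. Biased gradient estimates are treated in [3]. Asi et al. [2] construct nearly unbiased multilevel estimates of proximal points and use them in accelerated methods for specific problems. Paing and Jacot [17] apply multilevel randomization to gradients of tunable accuracy. These works do not determine the minimax error for (1.3).

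### 2.3 Approximate proximal gradient

Schmidt, Le Roux and Bach [19] analyse arbitrary errors within tolerances $\varepsilon_i$. Their accelerated bound contains $k^{-2}(\sum_i i\sqrt{\varepsilon_i})^2$; see also [4, 21]. Sampling-based proximal estimates have been analysed within the same deterministic framework [8]. For zero-mean residuals, the bound of [11, Theorem 5] contains $k^{-2}\sum_i i^2\,\mathbb E\varepsilon_i$.

The table compares the proximal error terms when gradients are exact.

| Result | Term for constant $\varepsilon$ | Condition on $\varepsilon_i=i^{-\beta}$ for $O(1/k^2)$ |
|---|---|---|
| [19], arbitrary errors | $k^2\varepsilon$ | $\beta>4$ suffices |
| [11], zero mean | $k\varepsilon$ | $\beta>3$ suffices |
| This paper, any method with steps $\le 1/L$ | $\Omega(R\sqrt{L\varepsilon/k})$ | $\beta\ge3$ is necessary |
| This paper, best method | $\Theta((LR^2\varepsilon^2/k^2)^{1/3})$ | $\beta\ge2$ is necessary and sufficient |

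Other error criteria behave differently. Accumulation is unavoidable for accelerated methods with the inexact oracle of [9]. It is avoided in [13] by solving the long-step subproblems to a stronger, variational-inequality criterion.

### 2.4 Lower bounds

Our lower bound borrows three devices. Woodworth and Srebro [23] split a randomly rotated chain between functions in order to resist proximal oracles. Direct sums of chains appear in [14, 23]. Arjevani et al. [1] use unbiased gradient noise to disclose the next direction only with small probability.

The new ingredient is a saturating link. It keeps the noisy proximal answer within tolerance almost surely, for all steps at once.

## 3. Main Results

### 3.1 Setup and algorithms

**Assumption 1.** The function $g$ is convex with an $L$-Lipschitz gradient, and $h$ is closed, proper and convex. Problem (1.1) has a minimizer $x^\star$ with $\|x^0-x^\star\|\le R$. We write $f^\star=f(x^\star)$.

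An arbitrarily small displacement can make $h$ infinite. We therefore measure accuracy both by $f(x)-f^\star$ and by the gap in the Moreau envelope,
$$\mathcal E(x):=\min_u\ f(u)-f^\star+\frac L2\|u-x\|^2.\tag{3.1}$$
We always have $\mathcal E(x)\le f(x)-f^\star$. Conversely, one exact proximal gradient step of size $1/L$ from $x$ has objective gap at most $\mathcal E(x)$; see (4.13).

Choose weights $a_j>0$ whose sums $A_j=a_1+\dots+a_j$ satisfy $4La_j^2\le A_j$. For example, $a_j=j/(8L)$ qualifies. Starting from $z^0=x^0$ and $A_0=0$, the scheme of [5, 20] with errors reads
$$\begin{aligned}
y^j&=(A_{j-1}x^{j-1}+a_jz^{j-1})/A_j,\\
p^j&=\operatorname{prox}_{a_jh}\big(z^{j-1}-a_j(\nabla g(y^j)+e^j)\big),\qquad z^j=p^j+r^j,\\
x^j&=(A_{j-1}x^{j-1}+a_jz^j)/A_j.
\end{aligned}\tag{3.2}$$
The algorithm observes $z^j$ but not $p^j$.

### 3.2 Error models and assumptions

**Assumption 2.** Each error in (1.3) has mean zero conditionally on the whole past, including the call being answered. Moreover, $\|e^i\|\le\sigma_i$ almost surely.

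We consider two descriptions of the size of the residual.

**Model 1 (Tolerance).** The $i$th proximal answer is almost surely $\varepsilon_i$-suboptimal for the minimization in (1.2).

**Model 2 (Residual profile).** Almost surely $\|r^i\|\le\rho_i(s)$, where $\rho_i(s)$ is nondecreasing and $\rho_i(s)/s$ is nonincreasing.

Model 1 uses the normalization of [19] and of the proofs in [11]. By strong convexity, it implies Model 2 with $\rho_i(s)=\sqrt{2s\varepsilon_i}$, and this is the meaning of $\rho_i$ under Model 1. Rounding the output gives a constant $\rho_i$.

An *algorithm* is any randomized rule that chooses the calls and an output $\hat x$ from the previous answers. It may know $L$, $R$, $k$ and the error levels. For $S\in(0,\infty]$, define
$$\mathcal E_k^\star(S):=\inf\ \sup\ \mathbb E\,\mathcal E(\hat x).$$
The infimum is over algorithms whose steps satisfy $s\le S$. The supremum is over dimensions, problems and errors that satisfy Assumptions 1 and 2 and the chosen model.

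### 3.3 Acceleration without error accumulation

**Theorem 1.** Under Assumptions 1 and 2 and Model 1, let $V=\sum_{j=1}^k(a_j^2\sigma_j^2+2a_j\varepsilon_j)$. The iterates (3.2) satisfy
$$\mathbb Ef(x^k)-f^\star\le\frac{R^2/2+V}{A_k}.$$
For every $\gamma>0$, with probability at least $1-e^{-\gamma^2/2}$,
$$f(x^k)-f^\star\le\frac{R^2+2(1+\gamma^2)V}{A_k}.$$

*Proof.* See Section 4.1.

With $a_j=j/(8L)$, the first bound becomes
$$\mathbb Ef(x^k)-f^\star\le\frac1{k(k+1)}\Big[8LR^2+\frac1{4L}\sum_{j=1}^k j^2\sigma_j^2+4\sum_{j=1}^k j\,\varepsilon_j\Big].$$
The tolerances carry the weights $j$ in place of the $j^2$ of [11]. For constant levels, the choice $a_j=j\min\{1/(8L),R/(\sigma k^{3/2})\}$ gives
$$\mathbb Ef(x^k)-f^\star\le\frac{8LR^2}{k^2}+\frac{3\sigma R}{\sqrt k}+2\varepsilon.\tag{3.3}$$

### 3.4 The minimax error

The schedule affects the minimax error through a single integer.

**Definition 1.** For an integer $n\ge1$, put $s_n=\min\{S,n/L\}$. An interval $I\subseteq\{1,\dots,k\}$ is *$n$-accurate* if
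$$\sum_{i\in I}\frac1{\sigma_i^2}\ge\frac{n^3}{L^2R^2}\qquad\text{and}\qquad\sum_{i\in I}\frac{s_n^2}{\rho_i(s_n)^2}\ge\frac{n^3}{L^2R^2},\tag{3.4}$$
where $1/0=\infty$. Let $n_S$ be the largest $n$ for which there are $n$ disjoint $n$-accurate intervals, or $0$ if there is no such $n$.

Under Model 1 with $S=\infty$, the second condition is $\sum_{i\in I}1/\varepsilon_i\ge2n^2/(LR^2)$. In general, both $\rho_i(s_n)$ and $n^3/s_n^2$ are nondecreasing in $n$. Hence an $n$-accurate interval is also $n'$-accurate for $n'\le n$.

**Theorem 2 (Upper bound).** Under either model,
$$\mathcal E_k^\star(\infty)\le\frac{576\,LR^2}{(n_\infty+1)^2}.$$
The bound is attained by (3.2) with averaged calls. It remains valid if $\sigma_i^2$ and $\rho_i(s)^2$ only bound the conditional second moments of the errors.

*Proof.* See Section 4.2.

**Theorem 3 (Lower bound).** Under either model, for every schedule and every $S\in(0,\infty]$,
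$$\mathcal E_k^\star(S)\ge\frac{10^{-6}\,LR^2}{(n_S+1)^2}.$$
The hard problems have dimension polynomial in $k$, and their $h$ is Lipschitz with constant at most $LR/(n_S+1)$.

*Proof.* See Section 4.3.

**Corollary 1 (Persistent errors).** Under Model 1 with constant levels $\sigma$ and $\varepsilon$, up to absolute constants,
$$\mathcal E_k^\star(\infty)\asymp\min\Big\{LR^2,\ \frac{LR^2}{k^2}+\frac{\sigma R}{\sqrt k}+\Big(\frac{LR^2\varepsilon^2}{k^2}\Big)^{1/3}\Big\},\tag{3.5}$$
and $\mathcal E_k^\star(S)\gtrsim\min\{LR^2,R\sqrt{\varepsilon/(Sk)}\}$. Under Model 2 with constant $\rho$, the two terms containing $\varepsilon$ are replaced by $L\rho^2/k$ and $R\rho/(S\sqrt k)$, respectively.

*Proof.* An interval is $n$-accurate exactly when its length is at least
$$m_n=\max\Big\{1,\ \frac{n^3\sigma^2}{L^2R^2},\ \frac{n^3\rho(s_n)^2}{s_n^2L^2R^2}\Big\}.$$
There are $n$ disjoint such intervals if $2nm_n\le k$, and only if $nm_n\le k$. Solve for $n$ and apply Theorems 2 and 3. ∎

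Equivalently, a small target error $\tau$ takes
$$\Theta\bigg(\Big(1+\frac\varepsilon\tau\Big)\sqrt{\frac{LR^2}\tau}+\frac{\sigma^2R^2}{\tau^2}\bigg)$$
iterations. Gradient noise adds to the accelerated complexity, whereas proximal noise multiplies it by $1+\varepsilon/\tau$. A tolerance as large as the final target costs only a constant factor.

**Corollary 2 (Varying errors).** Consider Model 1 with positive levels and fixed $L$ and $R$.

(a) $\mathcal E_k^\star(\infty)\to0$ if and only if $\sum_i\sigma_i^{-2}=\sum_i\varepsilon_i^{-1}=\infty$.

(b) If $\sigma_i=i^{-\alpha}$ and $\varepsilon_i=i^{-\beta}$, with $\alpha>-1/2$ and $\beta>-1$, then as $k\to\infty$
$$\mathcal E_k^\star(\infty)=\Theta\big(k^{-2}+k^{-1/2-\alpha}+k^{-2(1+\beta)/3}\big),\qquad \mathcal E_k^\star(1/L)=\Omega\big(k^{-(1+\beta)/2}\big).$$

*Proof.* If both series diverge, then for each $n$ there are eventually $n$ disjoint $n$-accurate intervals. Otherwise $n_\infty$ stays bounded. This proves (a).

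For (b), summing (3.4) over $n$ intervals shows that $n\le k$, $n^4\lesssim k^{1+2\alpha}$ and $n^3\lesssim k^{1+\beta}$ are necessary. Splitting $[k/2,k]$ evenly shows that they are sufficient up to constants. For $S=1/L$, the last condition becomes $n^4\lesssim k^{1+\beta}$. ∎

In particular, convergence is possible even when the tolerances grow linearly.

**Remark 1 (Biased solvers).** Suppose a deterministic solver reaches tolerance $\varepsilon$ at cost $O(\varepsilon^{-\kappa})$, with $0<\kappa<1$. Let $X_l$ be its output at tolerance $4^{-l}\varepsilon$. Following [18, 2], draw $l\ge1$ with probability $\pi_l\propto2^{-(1+\kappa)l}$ and return $X_0+(X_l-X_{l-1})/\pi_l$.

The mean telescopes to the exact proximal point. The variance is $O(s\varepsilon)$ and the expected cost is $O(\varepsilon^{-\kappa})$, since both are controlled by $\sum_l2^{-(1-\kappa)l}$. Theorem 2 therefore applies with no statistical assumption on the solver.

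### 3.5 Objective values

**Theorem 4.** Consider Model 1 with constant levels $\sigma$ and $\varepsilon>0$.

(a) Suppose $h$ is $\Lambda$-Lipschitz. Put $K=\lceil\log_2(2+\Lambda^2k^2/(LR)^2)\rceil$ and assume $k\ge8K$. Then some algorithm satisfies
$$\mathbb Ef(\hat x)-f^\star\lesssim\frac{LR^2}{k^2}+\frac{\sigma R}{\sqrt k}+\Big(\frac{LR^2\varepsilon^2}{k^2}\Big)^{1/3}+\frac{K\sigma^2/L+K^2\varepsilon}{k}.$$

(b) For every algorithm and every $k$, there is a problem with $g=0$, exact gradients and admissible proximal errors on which $\mathbb Ef(\hat x)-f^\star\ge\varepsilon/10$.

*Proof.* See Section 4.4.

The last term in (a) is $O(\log^2k/k)$. By Theorem 3, (3.5) is thus also the minimax objective gap for $\Lambda$-Lipschitz $h$, for fixed parameters and large $k$. This class contains the LASSO penalty. For general $h$, part (b) and Theorem 3 show that (3.3) is optimal up to constants whenever $\sigma\le LR\sqrt k$.

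## 4. Proofs

### 4.1 Proof of Theorem 1

Move the linear function $\langle\nabla g(x^\star),x-x^\star\rangle$ from $g$ to $h$ and subtract constants. This changes neither the iterates nor the errors. We may therefore assume $g,h\ge0$ and $g(x^\star)=h(x^\star)=0$. Then $\|\nabla g\|^2\le2Lg$, so
$$g(u)\le2g(x)+L\|u-x\|^2\quad\text{for all }u,x.\tag{4.1}$$

Let $\ell_j(u)=g(y^j)+\langle\nabla g(y^j),u-y^j\rangle\le g(u)$. Since $x^j-y^j=(a_j/A_j)(z^j-z^{j-1})$ and $4La_j^2\le A_j$, smoothness gives
$$A_jg(x^j)\le A_{j-1}g(x^{j-1})+a_j\ell_j(z^j)+\tfrac18\|z^j-z^{j-1}\|^2.\tag{4.2}$$
The point $p^j$ minimizes the $1$-strongly convex function
$$\Psi_j(u)=a_j\big(\ell_j(u)+h(u)+\langle e^j,u-z^{j-1}\rangle\big)+\tfrac12\|u-z^{j-1}\|^2.$$
Comparing with $x^\star$ gives
$$\Psi_j(p^j)+\tfrac12\|p^j-x^\star\|^2\le\tfrac12\|z^{j-1}-x^\star\|^2+a_j\langle e^j,x^\star-z^{j-1}\rangle.\tag{4.3}$$
Young's inequality gives
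$$\Psi_j(u)\ge a_j(\ell_j(u)+h(u))+\tfrac14\|u-z^{j-1}\|^2-a_j^2\|e^j\|^2.\tag{4.4}$$
We also have the identity
$$\tfrac12\|z^j-x^\star\|^2=\tfrac12\|p^j-x^\star\|^2+\langle r^j,p^j-x^\star\rangle+\tfrac12\|r^j\|^2.\tag{4.5}$$

Under Model 1, $\Psi_j(z^j)\le\Psi_j(p^j)+a_j\varepsilon_j$ and $\frac12\|r^j\|^2\le a_j\varepsilon_j$. Combine (4.2), convexity of $h$, (4.4) at $u=z^j$, and (4.3). With the convention $A_0f(x^0)=0$, this yields
$$\begin{aligned}A_jf(x^j)+\tfrac12\|p^j-x^\star\|^2\le{}&A_{j-1}f(x^{j-1})+\tfrac12\|z^{j-1}-x^\star\|^2\\&+a_j^2\sigma_j^2+a_j\varepsilon_j+a_j\langle e^j,x^\star-z^{j-1}\rangle.\end{aligned}\tag{4.6}$$

Let $Z$ be the process whose $2k$ increments are $a_j\langle e^j,x^\star-z^{j-1}\rangle$ and $\langle r^j,p^j-x^\star\rangle$, in the order of the calls. It is a martingale, because $z^{j-1}$ is determined before $e^j$ and $p^j$ before $r^j$. Put $c=R^2/2+V$. Summing (4.5) and (4.6) gives $A_kf(x^k)\le c+Z_{2k}$, which proves the bound in expectation.

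For the second bound we may assume $V>0$. Put $t=c+2\gamma^2V$ and stop $Z$ when it first exceeds $t$. Before that time, the partial sums of (4.5) and (4.6) bound both $\|z^{j-1}-x^\star\|^2$ and $\|p^j-x^\star\|^2$ by $2(c+t)$. The increments of the stopped martingale thus have deterministic bounds whose squares sum to $2(c+t)V$.

Since $t^2\ge2\gamma^2(c+t)V$, the Azuma–Hoeffding inequality shows that $Z$ exceeds $t$ with probability at most $e^{-\gamma^2/2}$. Outside this event, $A_kf(x^k)\le c+t=R^2+2(1+\gamma^2)V$. ∎

### 4.2 Proof of Theorem 2

Averaging reduces the variance of a residual, but it need not reduce the suboptimality in (1.2). We therefore need a bound that uses variances alone.

**Lemma 1.** If the errors in (3.2) are conditionally centered and square integrable, then
$$\mathbb E\,\mathcal E(x^N)\le\frac1{A_N}\Big[R^2+2\sum_{j=1}^N\mathbb E\big(a_j^2\|e^j\|^2+\|r^j\|^2\big)\Big].$$

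*Proof.* Keep the normalization of Section 4.1. The iterates are square integrable, since $\nabla g$ and the proximal operator are Lipschitz. In (4.2), use
$$\ell_j(z^j)=\ell_j(p^j)+\langle\nabla g(y^j),r^j\rangle,\qquad \tfrac18\|z^j-z^{j-1}\|^2\le\tfrac14\|p^j-z^{j-1}\|^2+\tfrac14\|r^j\|^2.$$
Then (4.4) at $u=p^j$ gives
$$A_jg(x^j)-A_{j-1}g(x^{j-1})+a_jh(p^j)\le\Psi_j(p^j)+a_j^2\|e^j\|^2+\tfrac14\|r^j\|^2+a_j\langle\nabla g(y^j),r^j\rangle.$$
Apply (4.3) and (4.5), sum over $j$ and take expectations:
$$\mathbb E\Big[A_Ng(x^N)+\sum_ja_jh(p^j)\Big]\le\frac{R^2}2+\sum_j\mathbb E\big(a_j^2\|e^j\|^2+\tfrac34\|r^j\|^2\big).\tag{4.7}$$

Let $u=A_N^{-1}\sum_ja_jp^j$. Then $x^N-u=A_N^{-1}\sum_ja_jr^j$. The residuals are uncorrelated and $4La_j^2\le A_N$, so
$$L\,\mathbb E\|x^N-u\|^2\le\frac1{4A_N}\sum_j\mathbb E\|r^j\|^2.$$
By (3.1), (4.1) and convexity of $h\ge0$,
$$\mathcal E(x^N)\le\frac2{A_N}\Big[A_Ng(x^N)+\sum_ja_jh(p^j)\Big]+\frac{3L}2\|x^N-u\|^2.$$
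The last three displays prove the lemma. ∎

Write $n=n_\infty$. If $n\le1$, output $x^0$, for which $\mathcal E(x^0)\le LR^2/2$. Otherwise take $n$ disjoint $n$-accurate intervals $I_1,\dots,I_n$ in increasing order. Run $N=\lfloor n/2\rfloor$ steps of (3.2) with $a_j=j/(8L)\le s_n$, implementing step $j$ as follows.

- During $I_{2j-1}$, repeat the gradient call and average the answers with weights proportional to $\sigma_i^{-2}$.
- During $I_{2j}$, repeat the proximal call and average with weights proportional to $\rho_i(s_n)^{-2}$.

If a level is zero, use that call alone. The averaged errors are conditionally centered. By orthogonality of martingale differences, monotonicity of $\rho_i$ and (3.4), their second moments are at most $L^2R^2/n^3$ and $R^2/n$, respectively.

The bracket in Lemma 1 is therefore at most $R^2+4NR^2/n\le3R^2$. Finally,
$$A_N=\frac{N(N+1)}{16L}\ge\frac{(n+1)^2}{192L}.\qquad∎$$

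### 4.3 Proof of Theorem 3

By scaling and translation, take $L=R=1$ and $x^0=0$. Set
$$n=42(n_S+1),\qquad m=k,\qquad D=2nm,\qquad B=D^{-1/2},$$
$$G=\frac B{4n},\qquad M=\frac{3G}B=\frac3{4n},\qquad\eta=\frac B{8n},\qquad\theta=\frac\eta8.$$
We will use $mB^2=1/(2n)$ and $mGB=1/(8n^2)$.

**Step 1: the problem.** Draw a uniformly random orthonormal family $u_{c,j}\in\mathbb R^d$, with $1\le c\le m$ and $1\le j\le2n$. The index $c$ labels a chain. Write $x_{c,j}=\langle x,u_{c,j}\rangle$, with the convention $x_{c,0}=B$. *Link $j$ of chain $c$* is the convex function
$$G\big(x_{c,j-1}-\min\{x_{c,j},B\}-\eta\big)_+.$$
Let $H_1$ be the sum of all odd links and $H_0$ the sum of all even links. For $\pi\in\{0,1\}$, put
$$\varphi_\pi(x)=\max\{H_\pi(x),\,M(\|x\|-2)\}.$$
Define
$$h=\varphi_0,\qquad g(x)=\min_{x'}\ \varphi_1(x')+\tfrac12\|x'-x\|^2.$$

The function $g$ is convex and $1$-smooth, with $\nabla g(v)=v-\operatorname{prox}_{\varphi_1}(v)$. A gradient call is thus a proximal call to $\varphi_1$ with $s=1$. Both $g$ and $h$ are nonnegative and vanish at the unit vector $x^\star=B\sum_{c,j}u_{c,j}$.

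Each coordinate occurs in at most one link of each parity. Hence $H_\pi$ is Lipschitz with constant $G\sqrt D=M/3$, and $h$ is $M$-Lipschitz. It also follows that
$$H_\pi(x)\le\tfrac M3(\|x\|+1)<M(\|x\|-2)\qquad\text{when }\|x\|\ge4.\tag{4.8}$$

**Step 2: unfinished chains force a gap.** We have
$$\mathcal E(x)=\min_{x',x''}\ \varphi_1(x')+\varphi_0(x'')+\tfrac12\|x'-x''\|^2+\tfrac12\|x''-x\|^2.$$
Fix a chain $c$ with $x_{c,2n}\le B/4$. Omitting the index $c$, telescope $B-x_{2n}$ along the sequence
$$B=x'_0,\ x'_1,\ x''_1,\ x''_2,\ x'_2,\ x'_3,\ \dots,\ x''_{2n},\ x_{2n}.$$
Of the consecutive differences, $2n$ belong to links, and a difference $t$ of this kind costs at least $G(t-\eta)$. The other $2n$ belong to the quadratic terms and cost $t^2/2\ge Gt-G^2/2$. The chain therefore contributes at least
$$G(B-x_{c,2n}-2n\eta)-nG^2\ge GB/4.$$
Different chains use orthogonal coordinates, and every contribution is nonnegative. Thus
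$$\mathcal E(x)\ge\frac{GB}4\,\#\{c:x_{c,2n}\le B/4\}.\tag{4.9}$$
If $\|x\|>4$, then either $\|x''\|\ge3$ or $\|x''-x\|\ge1$. In that case $\mathcal E(x)\ge\min\{M,1/2\}\ge mGB/4$.

**Step 3: the answers.** Maintain counters $t_c\in\{0,\dots,2n\}$, initially zero. The directions $u_{c,j}$ with $j\le t_c$ are *disclosed*. Let $P_U$ project onto the span of the undisclosed directions, and let $P_\perp$ project onto the orthogonal complement of the whole family. Call $v$ *regular* if
$$\|P_Uv\|\le\theta\|P_\perp v\|.$$
From the first irregular input onward, all answers are exact.

Consider a call to $\varphi_\pi$ with regular input $v$ and step $s$. Let $C$ be the set of chains for which $t_c<2n$ and link $t_c+1$ has parity $\pi$. For $c\in C$, write $u_c=u_{c,t_c+1}$.

Delete all links with $j\ge t_c+2$ to obtain $\tilde H\le H_\pi$ and $\tilde\varphi\le\varphi_\pi$. Put $p=\operatorname{prox}_{s\tilde\varphi}(v)$. The optimality condition is
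$$\frac{v-p}s=\chi\xi+(1-\chi)M\frac p{\|p\|},\qquad\xi\in\partial\tilde H(p),\quad\chi\in[0,1].\tag{4.10}$$
Here $\chi=1$ if $\|p\|<2$, and $\chi=0$ if $\|p\|\ge4$ by (4.8). Solving for $p$ gives
$$p=\mu v+(\text{a combination of disclosed directions})+\sum_{c\in C}w_cu_c,\tag{4.11}$$
with $0<\mu\le1$ and $0\le w_c\le sG$. By the form of the links, $w_c>0$ requires $\|p\|<4$ and $\langle p,u_c\rangle\le B$. By rotational symmetry, the coefficients can be chosen to depend only on $\pi$, $s$, the counters, $\|v\|$ and the numbers $v_{c,j}$.

We claim that $p$ is the true proximal point. Since $\tilde\varphi\le\varphi_\pi$, it suffices to check that the two functions agree at $p$. If $\|p\|\ge4$, this follows from (4.8). Otherwise regularity gives
$$\mu\|P_Uv\|\le\theta\mu\|P_\perp v\|=\theta\|P_\perp p\|\le4\theta.$$
A deleted link of parity $\pi$ involves two undisclosed directions, neither of which is one of the $u_c$ with $c\in C$. Both its coordinates at $p$ therefore have modulus at most $4\theta$. Since $8\theta=\eta$, the link vanishes, and the claim follows.

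The same estimate shows that $w_c>0$ implies $|\langle p,u_c\rangle|\le B$ and $w_c\le B+4\theta\le2B$. Hence
$$w_c\le\bar w:=\min\{sG,2B\}\le2B\nu,\qquad\text{where }\nu:=\min\{s/n,1\}.$$

Assign to the call at iteration $i$ the number
$$b=\frac1{n^3\sigma_i^2}\ \text{ for a gradient call},\qquad b=\frac{s_n^2}{n^3\rho_i(s_n)^2}\ \text{ for a proximal call}.$$
Put $q=\min\{1,\lceil8mb\rceil/m\}$. Draw an independent, uniformly random set $J$ of $qm$ chains, and let
$$r=\sum_{c\in C}r_cu_c,\qquad r_c=\big(q^{-1}\mathbf 1[c\in J]-1\big)w_c.$$
Return $p+r$ to a proximal call and $v-p-r$ to a gradient call. Then increase $t_c$ by one for each $c\in C\cap J$. By (4.11), the answer is a combination of $v$ and the directions that are now disclosed.

**Step 4: the errors are admissible.** The vector $r$ has conditional mean zero, and it vanishes if $q=1$. Suppose $q<1$, so that $q\ge8b$. For every choice of $J$,
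$$\|r\|^2\le\frac{m\bar w^2}q\le\frac{2\nu^2}{nq},\qquad\sum_c|r_c|\le2m\bar w\le4mB\nu.\tag{4.12}$$

For a gradient call, $\nu=1/n$, so $\|r\|^2\le\sigma_i^2/4$. For a proximal call with $s\le S$, the two monotonicity properties of $\rho_i$ give
$$\min\{s,n\}\,\frac{\rho_i(s_n)}{s_n}\le\rho_i(s).$$
Hence $\|r\|^2\le\rho_i(s)^2/4$. This verifies Assumption 2 and Model 2.

For Model 1, we bound the increase of the objective in (1.2) from $p$ to $p+r$.

- The function $H_0$ increases by at most $G\sum_c|r_c|\le\nu/(2n^2)$.
- The radial branch of $h$ matters only if $\|p+r\|\ge2$. In that case
$$M(\|p+r\|-\|p\|)\le M\Big(B\sum_c|r_c|+\frac{\|r\|^2}2\Big)\le\frac{9\nu}{4n^2q}.$$
- If $r_c\ne0$, then (4.10) gives $|\langle p-v,u_c\rangle|/s\le\max\{G,MB/2\}=3G/2$. Since $\bar w^2\le2sGB\nu$, the quadratic term increases by
$$\frac{\langle p-v,r\rangle}s+\frac{\|r\|^2}{2s}\le\frac{3\nu}{4n^2}+\frac\nu{8n^2q}.$$

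The total is at most $4\nu/(n^2q)\le4s_n/(n^3q)$. Under Model 1, $b=s_n/(2n^3\varepsilon_i)$. The total is therefore at most $8b\varepsilon_i/q\le\varepsilon_i$.

**Step 5: all inputs are regular with probability at least $3/4$.** Treat the output $\hat x$ as one more input. Consider the run that applies the rule of Step 3 to every call, regular or not. It agrees with the actual run up to the first irregular input. Fix the algorithm's random seed and all the sets $J$.

Let $W$ be the span of the inputs so far and the disclosed directions. Every answer lies in $W$ and depends on the random family only through its projections onto $W$. Expose these projections as $W$ grows. Each stage exposes either one member of the family, or the inner products of the family with a vector determined by the past. By induction, the conditional law of the family is invariant under all orthogonal maps that fix $W$ pointwise.

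Consequently, if a new input adds the unit vector $v^\circ\perp W$, then
$$\mathbb E\big[\|P_Uv^\circ\|^2\mid\text{past}\big]\le\frac D{d-2k-D}.$$

Let $\vartheta$ be the least nonnegative number such that
$$\|P_Uw\|^2\le\vartheta\big(\|P_Uw\|^2+\|P_\perp w\|^2\big)\quad\text{for all }w\in W.$$
Initially $\vartheta=0$. Disclosing a direction cannot increase $\vartheta$, because it leaves $P_\perp w$ unchanged and can only shorten $P_Uw$.

The expression in parentheses is the squared distance from $w$ to the span of the disclosed directions. Replacing $w$ by $w+\lambda v^\circ$ increases it by exactly $\lambda^2$. By the Cauchy–Schwarz inequality, adding $v^\circ$ to $W$ therefore increases $\vartheta$ by at most $\|P_Uv^\circ\|^2$.

There are $2k+1$ inputs. Choose
$$d\ge2k+D+8(2k+1)D/\theta^2.$$
This bound is polynomial in $k$, since $n_S\le k$. By Markov's inequality, $\vartheta\le\theta^2/2$ throughout with probability at least $3/4$. On this event every input is regular.

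**Step 6: most chains remain unfinished.** Partition the iterations from left to right by repeatedly removing the shortest $n$-accurate initial interval. Since $n\ge n_S+1$, there are at most $n_S$ such pieces and one remainder.

Take a piece $I$ and remove its last iteration. What remains is not $n$-accurate, so the numbers $b$ of one of the two types of call sum to less than $1$. For a fixed chain $c$, let $X$ count the calls of that type with $c\in J$. Then $\mathbb EX\le8+|I|/m$.

Increments of $t_c$ alternate between the two types of call. Including the last iteration, $t_c$ therefore increases by at most $2X+3$ during $I$. Summing over the pieces, the final counter satisfies
$$\mathbb Et_c\le19(n_S+1)+2\le n/2.$$
Hence $\mathbb P(t_c=2n)\le1/4$.

If $\hat x$ is regular and $\|\hat x\|\le4$, then $\hat x_{c,2n}\le4\theta\le B/4$ for every chain with $t_c<2n$. By Step 2, whatever the norm of $\hat x$, the event of Step 5 therefore implies
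$$\mathcal E(\hat x)\ge\frac{GB}4\,\#\{c:t_c<2n\}.$$
It follows that
$$\mathbb E\,\mathcal E(\hat x)\ge\frac{GB}4\Big(\frac{3m}4-\frac m4\Big)=\frac1{64n^2}\ge\frac{10^{-6}}{(n_S+1)^2}.$$
The errors are admissible for every fixed orthonormal family, and at least one family attains this average. ∎

### 4.4 Proof of Theorem 4

**Part (a).** Let $\mathcal E_s(x)=\min_u f(u)-f^\star+\|u-x\|^2/(2s)$, so that $\mathcal E=\mathcal E_{1/L}$. For $s\le1/L$, let $p=\operatorname{prox}_{sh}(x-s(\nabla g(x)+e))$. Convexity and smoothness of $g$, together with strong convexity in (1.2), give for every $u$
$$f(p)\le f(u)+\frac{\|u-x\|^2-\|u-p\|^2}{2s}+\langle e,u-p\rangle.$$
Therefore
$$f(p)-f^\star\le\mathcal E_s(x)+\frac s2\|e\|^2,\qquad \mathcal E_{s/2}(p+r)\le\mathcal E_s(x)+\frac s2\|e\|^2+\frac{\|r\|^2}s.\tag{4.13}$$

Spend half of the iterations on the algorithm of Theorem 2. From its output, take $K$ proximal gradient steps with $s=1/L,\,1/(2L),\,1/(4L),\dots$. Average each gradient and each proximal point over $m=\lfloor k/(4K)\rfloor$ calls. By (4.13), the resulting point $\hat x$ satisfies, for $s=2^{-K}/L$,
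$$\mathbb E\,\mathcal E_s(\hat x)\le\mathbb E\,\mathcal E(x^{\rm start})+\frac{\sigma^2}{Lm}+\frac{2K\varepsilon}m,$$
where $x^{\rm start}$ is the output of the first half.

Since $-\nabla g(x^\star)\in\partial h(x^\star)$, the normalized $h$ of Section 4.1 is $2\Lambda$-Lipschitz. Thus $h(x)\le h(u)+2\Lambda^2s+\|x-u\|^2/(2s)$. Together with (4.1) and $s\le1/(2L)$, this gives
$$f(x)-f^\star\le2\mathcal E_s(x)+2\Lambda^2s.$$
The choice of $K$ ensures $\Lambda^2s\le LR^2/k^2$, which proves (a).

**Part (b).** Take $x^0=0$, $d=4k$, $\omega=\varepsilon/(5d)$ and $\lambda_l=\lambda_0d^{-2l}$. With independent uniform signs $\zeta_l$, define
$$h(x)=\sum_{l=1}^dc_l\,|x_l-\zeta_l\delta_l|,\qquad c_l=\sqrt{\omega/\lambda_l},\quad\delta_l=\sqrt{\omega\lambda_l}.$$
For small $\lambda_0$, the minimizer has norm at most $R$.

Coordinate $l$ of $\operatorname{prox}_{sh}(v)$ is the projection of $\zeta_l\delta_l$ onto $[v_l-sc_l,v_l+sc_l]$. It equals $\bar p_l+\zeta_lw_l$, where $\bar p_l$ and $w_l$ depend only on the call and $0\le w_l\le\min\{\delta_l,sc_l\}$. Hence
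$$c_lw_l\le\omega,\qquad \frac{w_l^2}s\le\omega\min\Big\{\frac{\lambda_l}s,\frac s{\lambda_l}\Big\}.$$
The last minimum exceeds $1/d$ for at most one index.

Answer exactly in that coordinate. Draw an index $l'$ uniformly from $\{1,\dots,d\}$, and in every other coordinate return $\bar p_l+d\,\mathbf 1[l=l']\,\zeta_lw_l$. The residual has mean zero, and the suboptimality is at most
$$\sum_l\Big(2c_l|r_l|+\frac{r_l^2}{2s}\Big)\le4d\omega+\frac{(d+1)\omega}2\le\varepsilon.$$

Each answer depends on at most two signs, whose indices are determined by the call and by $l'$. After $k$ calls, at least $d/2$ signs are still conditionally uniform. Each contributes at least $c_l\delta_l=\omega$ to $\mathbb Eh(\hat x)$. The total is at least $d\omega/2=\varepsilon/10$. ∎

## 5. Conclusions

We determined the minimax error of proximal gradient algorithms with zero-mean errors, for every schedule of error levels. The amplification of proximal errors seen in earlier bounds is not a necessary consequence of acceleration. With long steps, a tolerance comparable to the final target costs only a constant factor. Larger tolerances average out at the rate $k^{-2/3}$, and no algorithm does better.

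The lower bound uses high dimension and errors whose distribution depends on the query. Faster rates may be possible in fixed dimension or with independent additive noise. For a finite cap $S$ on the steps we proved only the lower bound. The algorithm of Theorem 2 also needs $R$ and the error levels, and adapting to unknown levels remains open.

## Appendix A. Some known results

**Azuma–Hoeffding inequality** [22, Chapter 2]. If $Z$ is a martingale with $Z_0=0$ and $|Z_i-Z_{i-1}|\le c_i$, then $\mathbb P(Z_N\ge t)\le\exp\big(-t^2/(2\sum_ic_i^2)\big)$ for $t>0$.

**Moreau envelope** [6, Chapter 6]. If $\varphi$ is closed, proper and convex, then $x\mapsto\min_u\varphi(u)+\frac12\|u-x\|^2$ is convex. Its gradient is $x-\operatorname{prox}_\varphi(x)$ and is $1$-Lipschitz.

**Maximum rule** [6, Chapter 3]. The subdifferential of a maximum of finitely many real-valued convex functions is the convex hull of the subdifferentials of the functions attaining the maximum.
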